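# THE MEMORY–SLACK TRADE-OFF FOR CHANCE CONSTRAINTS WITH MANY COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint learning from trajectory feedback leads to a joint chance constraint on $N$ cumulative costs, which is usually enforced by a policy that stores all $N$ running totals. This paper asks how far the budgets must be relaxed when the policy stores only $m$ bits. For nonnegative costs and Markov decision processes of size polynomial in $N$, the worst-case factor is shown to be $\Theta(\log^2 N/\log m)$ whenever $\log^3 N\le m\le N^{1/(6\log\log N)}$. The lower bound needs no complexity assumption, and it gives $\Omega(\log^2N)$ for Markov policies. The upper bound loses no return. It replaces the chance constraint by expected constraints on a process that remembers a few past states, and it yields a quasi-polynomial-time planning algorithm for any number of costs.

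## 1 INTRODUCTION

A person who calls a trajectory unsafe may have any of many requirements in mind. Anonymous (n.d.) models this by the maximum of $N$ cumulative costs and argues that trajectory labels should be used to impose a chance constraint on that maximum. That work defines policies to be Markov. Its algorithm, however, gives the policy the vector of all $N$ running costs (see its Remark 2 and Algorithm 1).

This vector is a sufficient statistic, but it takes a number of values exponential in $N$. The obvious ways to avoid it are wasteful. Tracking only the sum of the costs can exceed an individual budget by a factor $N$. Constraining each cost in expectation, and applying Markov's inequality, guarantees only a factor $N/\varepsilon$ at violation probability $\varepsilon$. This paper determines what can be achieved between these options and full augmentation.

In Section 3, we state the trade-off between memory and budget slack. Its lower bound comes from a recursive copying game, in which forgetting turns each cost into a critical branching process.

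In Section 4, we construct a memory consisting of a few past states. We show that suitable expected constraints on this memory enforce the chance constraint with polylogarithmic slack.

In Section 5, we turn the construction into a planning algorithm. To our knowledge, comparable guarantees for an unrestricted number of costs on general transition graphs were previously available only for deterministic transitions (Li et al., 2024; Makarychev et al., 2024).

## 2 Background and Notations

We write $[N]=\{1,\dots,N\}$ and use $\mathbb I$ for indicators. Logarithms are to base 2.

### 2.1 Constrained Markov Decision Processes (CMDPs)

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $H$, an initial distribution $P_1$, a transition kernel $P$, and a reward function $r$. A general policy may randomize and use the whole history. Its return is $v^\pi:=\mathbb E^\pi\sum_{h=1}^H r(S_h,A_h,S_{h+1})$.

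**Definition 1 (C-CMDP and E-CMDP).** *Given costs $c_1,\dots,c_N:\mathcal S\times\mathcal A\times\mathcal S\to[0,\infty)$, let*

$$C_n:=\sum_{h=1}^Hc_n(S_h,A_h,S_{h+1}),\qquad \nu:=\max_{n\in[N]}C_n .$$

*The chance-constrained problem (C-CMDP) at level $\delta\in[0,1]$ is*

$$\max_\pi v^\pi\quad\text{s.t.}\quad\mathbb P^\pi(\nu>1)\le\delta.\tag{1}$$

*An expectation-constrained problem (E-CMDP) instead bounds the expectations of finitely many sums of stage functions, which may be signed and time-dependent.*

Any positive budgets can be rescaled to 1. Subtracting $1/H$ from each cost and rescaling puts (1) in the zero-threshold form of Anonymous (n.d.). Nonnegativity restricts that model, but it covers budgets on hazard visits and collisions, such as those in its multi-constraint experiment.

### 2.2 Policies with Bounded Memory

**Definition 2 ($m$-bit policy).** *An $m$-bit policy keeps a memory $Z_h$ in a set of size $2^m$. It draws $Z_1$ given $S_1$, draws $A_h$ given $(h,S_h,Z_h)$, and draws $Z_{h+1}$ given $(h,S_h,Z_h,A_h,S_{h+1})$.*

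The conditional distributions are arbitrary and may be designed with full knowledge of the MDP and the costs. Markov policies are the case $m=0$.

**Definition 3 (Slack).** *Let $K^\star(N,m,\varepsilon)$ be the infimum of the numbers $K$ with the following property. For every MDP with $|\mathcal S|,H\le N$, every $N$ costs, and every policy $\sigma$, some $m$-bit policy $\pi$ satisfies*

$$v^\pi\ge v^\sigma\qquad\text{and}\qquad\mathbb P^\pi(\nu>K)\le\mathbb P^\sigma(\nu>1)+\varepsilon .$$

The restriction on $|\mathcal S|$ and $H$ only shortens the statement of Theorem 1. Any fixed polynomial in $N$ gives the same theorem, and Sections 4 and 5 treat MDPs of every size.

## 3 How Much Slack Does Forgetting Require?

The next theorem answers the question, and Table 1 lists some of its cases. It is proven in Appendix D from the results that follow.

**Theorem 1.** *For all sufficiently large $N$, uniformly over $\log^3N\le m\le N^{1/(6\log\log N)}$ and $1/N\le\varepsilon\le0.9$,*

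$$K^\star(N,m,\varepsilon)=\Theta\!\left(\frac{\log^2N}{\log m}\right).$$

Table 1: Necessary and Sufficient Slack.

| Memory of the policy | Worst-case slack |
|---|---|
| $\log^3N$ bits | $\Theta(\log^2N/\log\log N)$ |
| $2^{\sqrt{\log N}}$ bits | $\Theta(\log^{3/2}N)$ |
| $N^{1/(6\log\log N)}$ bits | $\Theta(\log N\log\log N)$ |
| All $N$ running costs | $1$ |

The impossibility half also holds for smaller memories. Appendix A gives its formal statement and proof.

**Proposition 1 (Informal).** *For $0\le m\le N^{1/(6\log\log N)}$, there is an MDP in which some policy always meets all $N$ budgets, but every $m$-bit policy exceeds one of them by a factor $\Omega(\log^2N/\log(m+2))$ with probability at least $0.99$.*

In this MDP, nature shows a string of $\Theta(m+1)$ random bits, one at a time, and the agent is asked to repeat it. Every bit is followed by a smaller copy of the same game, down to depth $L\approx\log N/\log(m+2)$. Each cost follows a token down the recursion. A correctly repeated bit passes the token on, while an incorrect one destroys or duplicates it. Critical branching over $L$ generations has an exponential tail of scale $L$, so the largest of $N$ costs has order $L\log N$.

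Must the actions influence the states for the second logarithm to appear? The following result, proven in Appendix C, shows that they must.

**Proposition 2.** *Suppose that $P(s'|s,a)$ does not depend on $a$, and that $\mathbb P^\sigma(\nu>1)=0$. Then some Markov policy $\pi$ has $v^\pi=v^\sigma$ and $\mathbb P^\pi(\nu>3\lceil\log(N/\varepsilon)\rceil)\le\varepsilon$ for every $\varepsilon\in(0,1)$.*

The next section treats arbitrary transitions and arbitrary $\delta$.

## 4 Enforcing Chance Constraints by Expected Constraints

A cost has an exponential tail if its expected *remaining* value is bounded after every history. This requirement is not linear in the occupancy measure, because that measure does not record where a trajectory came from. It becomes linear if the earlier state is kept in memory. We therefore keep enough past states that the rest of any episode splits into a few intervals, each of which remembers its starting point.

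### 4.1 Proposed Memory

Fix an integer $b\ge2$, and let $L$ be the least integer with $b^L>\min\{H,N+2\}$.

**Expiry times:** Set $e(0):=b^L$. For $0<j<b^L$, let $b^i$ be the largest power of $b$ dividing $j$, and let $e(j)$ be the next multiple of $b^{i+1}$ after $j$. For $0\le k<b^L$, put

$$D(k):=\{j: 0\le j\le k<e(j)\}.$$

Lemma 4 in Appendix B shows that $|D(k)|\le bL$, and that $D(j)\subset D(k)$ whenever $j\in D(k)$.

**Memory values:** The memory is either a symbol $\bot$, meaning that the budgets have been abandoned, or a tuple

$$z=\big(u,\;k,\;(h_j,s_j)_{j\in D(k)}\big).$$

Here $u\in\{0,\dots,H-1\}$ is a clock, $k$ counts its ticks, and the checkpoint $(h_j,s_j)$ is the time and state just after tick $j$. Initially $u=k=0$ and $(h_0,s_0)=(1,S_1)$.

**Update:** Along with each action, the policy chooses a bit $g$, where $g=1$ abandons the budgets. After a transition $(s,a,s')$ at time $h$, let $d:=\max_nc_n(s,a,s')$ and apply the first rule that fits.

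1. If $z=\bot$, $g=1$, or $d>1$, the new memory is $\bot$.
2. If $u+\lceil Hd\rceil<H$, add $\lceil Hd\rceil$ to $u$.
3. If $k+1=b^L$, the new memory is $\bot$.
4. Otherwise the clock ticks. Reset $u$ to 0, increase $k$ by one, store $(h_k,s_k):=(h+1,s')$, and delete the checkpoints outside $D(k)$.

This defines an *augmented MDP* with states $(s,z)$, actions $(a,g)$, and the original rewards. Since $k\le H$, the memory fits into

$$m_b:=\big\lceil(bL+2)\log\big((H+1)|\mathcal S|\big)\big\rceil\tag{2}$$

bits. A Markov policy of the augmented MDP is an $m_b$-bit policy of the original one, with $g$ absorbed into the memory update.

**Constraints:** Define the *counted cost*

$$\widetilde c_{n,h}:=c_n(S_h,A_h,S_{h+1})\,\mathbb I(Z_{h+1}\ne\bot)\in[0,1].$$

An *anchor* is a memory value $z\neq\bot$ with $u=0$. Let $j(z)$ be its tick count and $h(z)$ the time of its newest checkpoint. Set $J_h(z):=1$ if $Z_h\ne\bot$, the tick count $k$ of $Z_h$ satisfies $j(z)\in D(k)$, and the checkpoints of $Z_h$ and $z$ agree on $D(j(z))$. Otherwise set $J_h(z):=0$. Thus $J_h(z)$ is a function of $Z_h$, and it says that the process passed through $z$ and still remembers doing so.

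We impose

$$\mathbb P^\pi(Z_{H+1}=\bot)\le\delta,\tag{3}$$

$$\mathbb E^\pi\sum_{h=1}^H\widetilde c_{n,h}J_h(z)\le2\,\mathbb P^\pi(Z_{h(z)}=z)\quad\text{for all }n\in[N]\text{ and anchors }z\text{ with }h(z)\le H.\tag{4}$$

Every term is the expectation of a sum of stage functions of the augmented MDP. Maximizing the return subject to (3) and (4) is therefore an E-CMDP.

### 4.2 Theoretical Analysis

The next theorem, proven in Appendix B, compares this E-CMDP with the C-CMDP in both directions.

**Theorem 2.** *For every MDP, every $N$ nonnegative costs, every $\delta\in[0,1]$, and every $b\ge2$, the following hold.*

*(a) Every policy that is feasible for (1) extends to a policy of the augmented MDP that has the same return and satisfies (3) and (4).*

*(b) Every Markov policy $\pi$ of the augmented MDP that satisfies (3) and (4) also satisfies, for all $\varepsilon\in(0,1)$,*

$$\mathbb P^\pi\Big(\nu>(4L+5)\big\lceil\log(N/\varepsilon)\big\rceil\Big)\le\delta+\varepsilon.\tag{5}$$

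For example, take $b=2$. The policy then remembers $O(\log N)$ past states, and the slack is $O(\log N\log(N/\varepsilon))$. This bound on the slack does not depend on the horizon or the number of states. Increasing $b$ stores more states and divides the bound by about $\log b$.

**Remark 1.** *The memory contains no individual running cost. Its update uses the costs only through the scalar $\max_nc_n(s,a,s')$.*

## 5 Planning Algorithm for C-CMDPs with Many Costs

Write $x=(s,z)$ and $\bar a=(a,g)$, and let $\bar P_1$ and $\bar P_h(\cdot|x,\bar a)$ be the initial distribution and the kernels of the augmented MDP. We use a standard fact (Derman and Strauch, 1966; Altman, 1999). The probabilities $q_h(x,\bar a)$ of being at $x$ and choosing $\bar a$ at time $h$ satisfy, under every policy,

$$\sum_{\bar a}q_1(x,\bar a)=\bar P_1(x),\qquad\sum_{\bar a}q_{h+1}(x',\bar a)=\sum_{x,\bar a}q_h(x,\bar a)\bar P_h(x'|x,\bar a).\tag{6}$$

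Conversely, every nonnegative solution of (6) is realized by the Markov policy $\pi_h(\bar a|x)\propto q_h(x,\bar a)$. The return and the constraints (3) and (4) are linear in $q$, which gives Algorithm 1.

---
**Algorithm 1: Checkpoint Planning**

**Input:** An MDP, costs $(c_n)_{n=1}^N$, a level $\delta$, and a base $b\ge2$.

1. Build the augmented MDP of Section 4.1.
2. Maximize the return over $q\ge0$ subject to (3), (4), and (6).
3. If this linear program is infeasible, report that (1) is infeasible.
4. Otherwise **return** $\pi_h(\bar a|x)\propto q_h(x,\bar a)$, chosen arbitrarily at states of zero mass.
---

**Theorem 3.** *For rational inputs, Algorithm 1 runs in time polynomial in $2^{m_b}$ and the input length. If (1) is feasible, it returns an $m_b$-bit policy that satisfies (5) and whose return is at least the optimum of (1) over all history-dependent policies.*

The proof is in Appendix D. For $b=2$ and $H,N\ge2$, the running time is $(|\mathcal S|H)^{O(\log\min\{H,N\})}$ times a polynomial in the input length.

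## 6 Related Work

**Budgets in MDPs:** Haase and Kiefer (2015) study the complexity of staying within one budget with a given probability, and Randour et al. (2017) treat percentile queries in several dimensions. McMahan and Zhu (2024) show that exact enforcement requires the cost history. McMahan (2025) obtains arbitrarily small slack in polynomial time when the number of constraints is constant, and Lu and Yi (2026) track remaining budgets to learn chance-constrained policies. Theorem 3 allows larger slack but removes the exponential dependence on $N$ that comes with tracking every budget. Theorem 1 shows that this slack is unavoidable at the stated memory.

**Paths with Vector Costs:** The closest algorithms concern deterministic graphs. For $n$ vertices and $N$ costs, Li et al. (2024) approximate the min-max path within $O(\log n\log N)$ in quasi-polynomial time. Makarychev et al. (2024) treat $\ell_p$ objectives, and Carlson et al. (2026) prove a nearly matching conditional hardness of $\widetilde\Omega(\log^2n)$. The idea of imposing the budget conditionally at every node of a recursion comes from this line of work. Its rounding schemes fix intermediate vertices in advance, which a policy cannot do when transitions are random. Our construction conditions only on the past, competes with adaptive policies, and preserves their return.

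**Memory Lower Bounds:** Alon et al. (2010) and Benjamini and Makarychev (2012) prove memory trade-offs for allocating $N$ balls to $N$ bins. There even a memoryless rule achieves load $O(\log N/\log\log N)$. Proposition 1 shows that controlled dynamics can force a nearly quadratically larger factor. Our random costs are modeled on the random subtrees in the group Steiner integrality gap of Halperin et al. (2007). The copying game makes such branching occur under every small-memory policy.

**Tools:** Logarithmic checkpoint schedules appear in automatic differentiation (Griewank, 1992) and online learning (Hazan and Seshadhri, 2009). Lemma 5 is a standard discrete form of the lemma of Khas'minskii (1959). Its reverse-time use in Proposition 2 follows the dual form of Doob's inequality (Garsia, 1973).

## 7 Conclusion

We determined, up to constants, the slack needed to enforce a joint chance constraint on $N$ nonnegative costs with $m$ bits, over a wide range of $m$. An E-CMDP on a checkpoint memory attains this slack without losing return. The planning result assumes known dynamics and costs. Two ranges remain open: whether $O(1)$ bits suffice for polylogarithmic slack in general MDPs, and the exact slack for $m=N^\gamma$ with fixed $\gamma\in(0,1)$.

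## References

Noga Alon, Ori Gurel-Gurevich, and Eyal Lubetzky. Choice-memory tradeoff in allocations. *Annals of Applied Probability*, 2010.

Eitan Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

Anonymous. Foundation of scalable constraint learning from human feedback. Manuscript under double-blind review, n.d.

Itai Benjamini and Yury Makarychev. Balanced allocation: Memory performance tradeoffs. *Annals of Applied Probability*, 2012.

Charlie Carlson, Yury Makarychev, and Ron Mosenzon. Hardness of approximation for shortest path with vector costs. In *SODA*, 2026.

Cyrus Derman and Ralph Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.

Adriano Garsia. *Martingale Inequalities*. Benjamin, 1973.

Andreas Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1992.

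Christoph Haase and Stefan Kiefer. The odds of staying on budget. In *ICALP*, 2015.

Eran Halperin, Guy Kortsarz, Robert Krauthgamer, Aravind Srinivasan, and Nan Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM Journal on Computing*, 2007.

Elad Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *ICML*, 2009.

R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 1959.

Shi Li, Chenyang Xu, and Ruilong Zhang. Polylogarithmic approximations for robust s-t path. In *ICALP*, 2024.

Chenbei Lu and Hongyu Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856, 2026.

Yury Makarychev, Max Ovsiankin, and Erasmo Tani. Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-network design problems. In *ICALP*, 2024.

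Jeremy McMahan. Polynomial-time approximability of constrained reinforcement learning. In *ICML*, 2025.

Jeremy McMahan and Xiaojin Zhu. Anytime-constrained reinforcement learning. In *AISTATS*, 2024.

Mickael Randour, Jean-François Raskin, and Ocan Sankur. Percentile queries in multi-dimensional Markov decision processes. *Formal Methods in System Design*, 2017.

## A Proof of Proposition 1

We prove the following precise statement.

**Proposition 3.** *There are absolute constants $\kappa>0$ and $N_0$ with the following property. For all integers $N\ge N_0$ and $0\le m\le N^{1/(6\log\log N)}$, there is an MDP with two actions, $|\mathcal S|,H\le N$, and $N$ costs taking values in $\{0,1\}$, such that:*

*(i) some policy has $C_1=\dots=C_N=1$ almost surely;*

*(ii) every $m$-bit policy $\pi$ has $\mathbb P^\pi\big(\nu>\kappa\log^2N/\log(m+2)\big)\ge0.99$.*

**Parameters:** In this appendix, set

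$$b:=8(m+27),\qquad L:=\left\lfloor\frac{\log N}{2\log(4b)}\right\rfloor,\qquad\eta:=2^{-24},$$

and let $p=2^k$ be the largest power of two not exceeding $(\log N)/72$. For large $N$ we have $4b\le N^{1/(5\log\log N)}$, and hence

$$2\le2k\le L\le\log N,\qquad L^{1/p}\le2,\qquad(4b)^L\le\sqrt N.\tag{7}$$

**The copying game:** Take the complete $2b$-ary tree of depth $L$, whose leaves have height 0. An internal node $v$ has children $v_1,\dots,v_{2b}$. The first $b$ belong to nature and the others to the agent. An episode assigns a bit $y(v)$ to each non-root node, and we call $y$ a *labeling*.

Time runs through the $H=(2b)^L$ leaves from left to right. The state consists of the current leaf and the bits on the path from the root to it. When a node of nature first enters this path, it receives an independent fair bit. When a node of the agent first enters, it receives the action just taken, which lies in $\{0,1\}$. In any step, all entering nodes except the highest are first children, so one action per step suffices.

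The last leaf leads to a terminal state, and all rewards are zero. There are $(4b)^L+1\le N$ states.

Call $i\in[b]$ an *error* at $v$ if $y(v_i)\ne y(v_{b+i})$. Let $\mathcal G_v$ be generated by the bits on the path from the root to $v$, together with all states, memories, and actions before the first leaf of $v$ is reached. These σ-algebras increase in depth-first order. Nature's bits strictly below $v$ are independent of $\mathcal G_v$.

**Lemma 1.** *Under any $m$-bit policy, and for any internal node $v$,*

$$\mathbb P(v\text{ has fewer than }b/4\text{ errors}\mid\mathcal G_v)\le\eta/4 .$$

*Proof.* Let $\xi:=(y(v_i))_{i\in[b]}$ and $\xi':=(y(v_{b+i}))_{i\in[b]}$. Let $t$ be the time of the first leaf of $v_{b+1}$. Condition on $\mathcal G_v$ and on the bits of $S_t$ strictly below $v_{b+1}$, all of which belong to nature.

Then $\xi$ is still uniform on $\{0,1\}^b$. Only one bit of $S_t$ is undetermined, so $Y:=(S_t,Z_t)$ takes at most $2^{m+1}$ values. The vector $\xi'$ is a function of the states from time $t$ onward. Its law given the history up to time $t$ is therefore a kernel $Q(\cdot|Y)$.

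Let $B(\zeta)$ be the set of strings at Hamming distance less than $b/4$ from $\zeta$. The conditional probability in question is

$$\sum_\omega\sum_\zeta2^{-b}\,\mathbb P(Y=\omega\mid\xi=\zeta)\,Q(B(\zeta)|\omega)\le\sum_\omega\sum_\zeta2^{-b}Q(B(\zeta)|\omega)\le2^{m+1}e^{-b/8}.$$

The last step uses Hoeffding's bound $|B(\zeta)|\le2^be^{-b/8}$. By the choice of $b$, the result is at most $2^{-26}$. □

**A random cost:** Independently for each internal node $v$, draw $(i_v,\beta_v)$ uniformly from $[b]\times\{0,1\}$. Given a labeling, declare the root *active*. If $v$ is active and $i=i_v$, then:

- $v_i$ is active exactly when $y(v_i)=\beta_v$;
- $v_{b+i}$ is active exactly when $y(v_{b+i})\ne\beta_v$.

No other nodes are active. A step costs 1 if the current leaf is active, and 0 otherwise. Once the pairs $(i_v,\beta_v)$ are drawn, this is a function of the current state.

If $i_v$ is not an error, exactly one of the two children is active, each with probability $1/2$ over $\beta_v$. If it is an error, both or neither are active, again with probability $1/2$ each.

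Fix a labeling. Let $U_v$ be the number of active leaves in the subtree of $v$ when $v$ is declared active. Define $a_q(v):=\mathbb E\binom{U_v}{q}$, where the expectation is over the random cost only. This number depends only on the bits strictly below $v$.

At a leaf, $a_1=1$ and $a_q=0$ for $q\ge2$. At an internal node, independence of the subtrees and Vandermonde's identity give, for $q\ge1$,

$$a_q(v)=\frac1{2b}\sum_{i=1}^{2b}a_q(v_i)+\frac1{2b}\sum_{i\text{ error at }v}\;\sum_{r=1}^{q-1}a_r(v_i)\,a_{q-r}(v_{b+i}).\tag{8}$$

In particular, $a_1(v)=1$ for all $v$. The next two lemmas bound the higher moments from above and below.

**Lemma 2.** *For every labeling, every node $v$ of height $\ell$, and every $q\ge1$, we have $a_q(v)\le(\ell/2)^{q-1}$, with $0^0=1$.*

*Proof.* The cases $\ell=0$ and $q=1$ hold. For $q\ge2$, induction and (8) bound $a_q$ at height $\ell+1$ by

$$\left(\frac\ell2\right)^{q-1}+\frac{q-1}2\left(\frac\ell2\right)^{q-2}\le\left(\frac{\ell+1}2\right)^{q-1}.\qquad\square$$

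Call a labeling *rich* if $a_p(\mathrm{root})\ge32\,L^{p-1}256^{-p}$.

**Lemma 3.** *Every $m$-bit policy produces a rich labeling with probability at least $1-\eta$.*

*Proof.* Put $\ell_0:=0$ and $\gamma_0:=1$. For $j\in[k]$, put

$$w_j:=\lceil L/2^{j+1}\rceil,\qquad\ell_j:=\ell_{j-1}+w_j,\qquad\gamma_j:=w_j\gamma_{j-1}^2/32.$$

We show by induction on $j$ that

$$\mathbb P\big(a_{2^j}(v)<\gamma_j\mid\mathcal G_v\big)\le\eta\quad\text{for every }v\text{ of height at least }\ell_j.\tag{9}$$

The case $j=0$ holds because $a_1=1$.

Let $j\ge1$, and let $u$ have height greater than $\ell_{j-1}$. Say that a child of $u$ *fails* if its value of $a_{2^{j-1}}$ is below $\gamma_{j-1}$. Whether a child fails is determined before the next child is entered. By (9) for $j-1$ and successive conditioning, any given $b/8$ children all fail with probability at most $\eta^{b/8}$ given $\mathcal G_u$. Hence at least $b/8$ children fail with conditional probability at most

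$$2^{2b}\eta^{b/8}=2^{-b}\le\eta/4.$$

Call $u$ *productive* if it has at least $b/4$ errors and fewer than $b/8$ failing children. By Lemma 1, it is unproductive with probability at most $\eta/2$ given $\mathcal G_u$. A productive node has at least $b/8$ errors at which neither child fails. At such a node, the second term of (8) with $q=2^j$ is at least $\gamma_{j-1}^2/16$.

Now let $v$ have height at least $\ell_j$. Let $f_\ell$ be the fraction of productive nodes among the nodes of height $\ell$ in its subtree. Iterating (8) and dropping nonnegative terms gives

$$a_{2^j}(v)\ge\frac{\gamma_{j-1}^2}{16}\sum_{\ell=\ell_{j-1}+1}^{\ell_j}f_\ell .$$

Over this range of $\ell$, the sum of $1-f_\ell$ has expectation at most $w_j\eta/2$ given $\mathcal G_v$. By Markov's inequality, it exceeds $w_j/2$ with probability at most $\eta$. This proves (9).

By (7), $\ell_k\le L/2+k\le L$, so (9) applies to the root with $j=k$. Finally, $\sum_{j\ge1}(j+1)2^{-j}=3$ gives

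$$\gamma_k=\prod_{j=1}^k\left(\frac{w_j}{32}\right)^{2^{k-j}}\ge\left(\frac L{32}\right)^{p-1}2^{-3p}=32\,L^{p-1}256^{-p}.\qquad\square$$

It remains to choose $N$ costs that work for all rich labelings at once.

*Proof of Proposition 3.* Fix a rich labeling and draw one random cost. Write $U:=U_{\mathrm{root}}$ and $W:=\binom Up$. The variable $W^2$ counts ordered pairs of $p$-element sets of active leaves. A set of size $q$ is the union of at most $3^q$ such pairs, so Lemma 2 yields

$$\mathbb EW^2\le\sum_{q=p}^{2p}3^q\left(\frac L2\right)^{q-1}\le\frac4L\left(\frac{3L}2\right)^{2p}.$$

By the Paley–Zygmund inequality and richness,

$$\mathbb P\left(W\ge\tfrac12\mathbb EW\right)\ge\frac{(\mathbb EW)^2}{4\,\mathbb EW^2}\ge\frac{64}L\,384^{-2p}\ge\frac{2^{-18p}}L\ge\frac{N^{-1/4}}{\log N}.$$

On this event, $(eU/p)^p\ge W\ge L^{p-1}256^{-p}$. By (7), it follows that

$$U\ge\frac{pL}{512e}>K:=\frac{pL}{1400}.$$

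Now draw $N$ independent costs. The probability that none of them exceeds $K$ on the fixed labeling is at most $\exp(-N^{3/4}/\log N)$. The tree has at most $2H\le2\sqrt N$ non-root nodes, so there are at most $2^{2\sqrt N}$ labelings. For large $N$, a union bound gives a choice of costs for which $\nu>K$ on every rich labeling. Fix this choice.

Lemma 3 applies to all $m$-bit policies, including those designed for these costs. Moreover, $p\ge(\log N)/144$ and $L\ge\log N/(4\log(4b))$, so $K\ge\kappa\log^2N/\log(m+2)$ for an absolute constant $\kappa>0$. This proves (ii).

For (i), take the policy that repeats nature's bits. It makes no errors, so each cost has exactly one active leaf. □

## B Proof of Theorem 2

We return to the notation of Section 4 and begin with two lemmas.

**Lemma 4.** *For $0\le k<b^L$, we have $|D(k)|\le bL$, and $D(j)\subset D(k)$ for every $j\in D(k)$. Starting from any $j<b^L$, at most $L$ applications of $e$ reach $b^L$.*

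*Proof.* For $j>0$, call the largest $i$ with $b^i\mid j$ the level of $j$. The elements of $D(k)$ of level $i$ lie in the same aligned block of length $b^{i+1}$ as $k$, so there are at most $b-1$ of them. Counting 0 as well gives $|D(k)|\le1+(b-1)L\le bL$.

Suppose that $j'<j<e(j')$. We claim that $e(j)\le e(j')$. This is clear for $j'=0$. If $j'$ has level $i$, then $j$ lies strictly between consecutive multiples of $b^{i+1}$, so it has some level $i'\le i$. Thus $e(j')$ is a multiple of $b^{i'+1}$ exceeding $j$, which proves the claim. Consequently, $j\in D(k)$ and $j'\in D(j)$ imply $j'\le k<e(j)\le e(j')$, that is, $j'\in D(k)$.

The last assertion holds because $e(0)=b^L$ and $e$ strictly increases the level of a positive integer. □

**Lemma 5.** *Let $(\mathcal F_h)_{h=1}^{H+1}$ be a filtration, and let $X_h\in[0,1]$ be $\mathcal F_{h+1}$-measurable. Suppose that $B>0$ and $\mathbb E[\sum_{t=h}^HX_t\mid\mathcal F_h]\le B$ for all $h$. Then for every integer $i\ge1$,*

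$$\mathbb P\left(\sum_{h=1}^HX_h>i(2B+1)\right)\le2^{-i}.$$

*Proof.* Set $t_0:=1$. Let $t_{j+1}$ be the first $t$ with $X_{t_j}+\dots+X_{t-1}\ge2B$, or infinity if there is none. These are stopping times. On $\{t_j<\infty\}$, Markov's inequality gives $\mathbb P(t_{j+1}<\infty\mid\mathcal F_{t_j})\le1/2$. Hence $\mathbb P(t_i<\infty)\le2^{-i}$. If $t_i=\infty$, the sum splits into at most $i$ pieces, each smaller than $2B+1$. □

*Proof of Theorem 2.* A stored checkpoint never changes until it is deleted. By the inclusion in Lemma 4, along every trajectory,

$$J_h(z)=\mathbb I\big(h\ge h(z),\;Z_{h(z)}=z,\;Z_h\ne\bot,\;k_h<e(j(z))\big),\tag{10}$$

where $k_h$ is the tick count at time $h$.

*Part (a).* Let $\sigma$ be feasible for (1). Extend it by choosing $g=1$ exactly when some running cost before the current step exceeds 1. This leaves the return unchanged.

Consider a step at which update rule 1 does not apply. Each running cost is at most 1 before this step, and at most 2 after it. Therefore

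$$\sum_{h=1}^H\widetilde c_{n,h}\le2\quad\text{for every }n\text{ and every trajectory.}\tag{11}$$

Up to and including such a step, the values of $d$ sum to at most $N+1$. The clock increments $\lceil Hd\rceil$ thus sum to at most $H(N+2)$. Each tick uses at least $H$ of this total, and there is at most one tick per step. The count can therefore reach at most $\min\{H,N+2\}<b^L$, so rule 3 never applies.

It follows that $Z_{H+1}=\bot$ implies $\nu>1$, which gives (3). Equations (10) and (11) give (4).

*Part (b).* Let $\mathcal F_h$ be the history of the augmented MDP up to and including $(S_h,Z_h)$. We claim that

$$\mathbb E^\pi\left[\sum_{t=h}^H\widetilde c_{n,t}\,\middle|\,\mathcal F_h\right]\le2L+2\quad\text{for all }n\text{ and }h.\tag{12}$$

The sum vanishes if $Z_h=\bot$, so assume otherwise.

First consider the counted steps from $h$ up to and including the next tick, if there is one. Those that do not tick have clock increments summing to less than $H$, so their total cost is less than 1. The step that ticks costs at most 1. Together they contribute at most 2.

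Next put $j_1:=k_h+1$, and let $j_{i+1}:=e(j_i)$ as long as $j_i<b^L$. By Lemma 4, at most $L$ ranges $[j_i,j_{i+1})$ cover all later tick counts. Fix one of them. It contributes nothing unless tick $j_i$ is completed by time $H$.

Suppose that this tick produces the memory $z$ at a time $t\le H$. Then $z$ is an anchor with $h(z)=t$, and it determines $S_t$. Since $\pi$ is Markov in the augmented state, the conditional law of the future given $\mathcal F_t$ equals its law given $Z_t=z$. By (10) and (4), the conditional expected counted cost in this range is

$$\frac{\mathbb E^\pi\sum_{t'=1}^H\widetilde c_{n,t'}J_{t'}(z)}{\mathbb P^\pi(Z_{h(z)}=z)}\le2 .$$

Averaging over $t$ and $z$ given $\mathcal F_h$, and summing over the ranges, proves (12).

Apply Lemma 5 with $B=2L+2$ and $i=\lceil\log(N/\varepsilon)\rceil$, and take a union bound over $n$. With probability at least $1-\varepsilon$, every counted total is at most $(4L+5)i$. If $Z_{H+1}\ne\bot$, the counted totals equal $C_1,\dots,C_N$. Together with (3), this proves (5). □

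## C Proof of Proposition 2

*Proof.* Let $\pi_h(a|s):=\mathbb P^\sigma(A_h=a\mid S_h=s)$, chosen arbitrarily at states of zero probability. The triple $(S_t,A_t,S_{t+1})$ has the same law under $\pi$ and $\sigma$. Thus the returns agree, and $X_t:=c_n(S_t,A_t,S_{t+1})\le1$ almost surely under both policies.

For $t\le h$, the state $S_{h+1}$ is generated from $S_{t+1}$ by a chain that does not depend on the actions. Hence $(S_t,A_t,S_{t+1},S_{h+1})$ also has the same law under both policies. By the Markov property of $\pi$,

$$\mathbb E^\pi\left[\sum_{t\le h}X_t\,\middle|\,S_{h+1},A_{h+1},\dots,S_{H+1}\right]=\mathbb E^\pi\left[\sum_{t\le h}X_t\,\middle|\,S_{h+1}\right]=\mathbb E^\sigma\left[\sum_{t\le h}X_t\,\middle|\,S_{h+1}\right]\le1 .$$

Lemma 5 therefore applies with $B=1$ to the reversed sequence $X_H,\dots,X_1$. A union bound over $n$ finishes the proof. □

## D Proofs of Theorems 3 and 1

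*Proof of Theorem 3.* The linear program has at most $2H|\mathcal S||\mathcal A|2^{m_b}$ variables and $O((H|\mathcal S|+N)2^{m_b})$ constraints besides nonnegativity. This gives the running time.

By Theorem 2(a), each policy feasible for (1) yields a feasible $q$ with the same return. The optimum of the program is therefore at least that of (1). The returned policy realizes an optimal $q$ and is Markov in the augmented state, so Theorem 2(b) applies to it. □

*Proof of Theorem 1.* The lower bound follows from Proposition 3, since $\varepsilon\le0.9<0.99$.

For the upper bound, take $b:=\lfloor m^{1/4}\rfloor$. Then $L=O(\log N/\log m)$. Since $|\mathcal S|,H\le N$ and $\log^2N\le m^{2/3}$, Equation (2) gives

$$m_b=O(m^{1/4}\log^2N)=O(m^{11/12}),$$

which is at most $m$ for large $N$.

Given $\sigma$, put $\delta:=\mathbb P^\sigma(\nu>1)$. Extend $\sigma$ by Theorem 2(a), and take the Markov policy of the augmented MDP with the same occupancy measure. It has return $v^\sigma$ and satisfies (3) and (4). By Theorem 2(b) and $\varepsilon\ge1/N$, its slack is at most

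$$(4L+5)\lceil\log(N/\varepsilon)\rceil=O\!\left(\frac{\log^2N}{\log m}\right).\qquad\square$$
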